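# PriceFact: Drift-Free Factuality and Retention Guarantees for Language Models under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal filters delete doubtful claims from a language model's responses so that only a fraction $\alpha$ of responses keep a false claim. For drifting prompts without test labels, the main theorem of CoFact (Hu et al., 2026) bounds the gap between this fraction and $\alpha$ by $\tilde{\mathcal O}((V_T/T)^{2/3}+T^{-1/2}+n^{-1/2})$. Here $V_T$ is the total drift over $T$ rounds and $n$ is the calibration size. We remove the drift term. Under weaker assumptions, our method **PriceFact** has gap $\tilde{\mathcal O}(|I|^{-1/2}+n^{-1/2})$ on every time interval $I$, even if the shifts are chosen adaptively. Up to the same order, it also retains as many claims as an oracle that knows each round's distribution and uses the best valid threshold. We prove that the gap rate is minimax optimal up to logarithms, including its dependence on $\alpha$ and on the density ratio bound. We also prove that neither CoFact nor any rule that fixes its threshold before reading the prompt can have both guarantees.

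## 1 Introduction

Large language models (LLMs) often mix false statements into otherwise useful answers. Mohri & Hashimoto (2024) control this risk by splitting a response into claims and deleting those whose score falls below a calibrated threshold. Their guarantee requires exchangeable calibration and test data.

Hu et al. (2026) consider a prompt distribution that changes in every round, with no test labels. Their method, CoFact, tracks the current density ratio and reweights the calibration set. Its guarantee has three limitations. It becomes vacuous when the distribution moves by a constant amount per round. It covers only the whole horizon. It also says nothing about how much of each response survives. Hu et al. leave shorter intervals and informativeness to future work. This leads to the following question:

> *Without test labels, can a filter meet the target hallucination rate on every interval, and keep as many claims as the best threshold for each round, however fast the prompts drift?*

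There are two obstacles: (1) with one sample per round and unrestricted drift, the current distribution cannot be estimated; and (2) without labels, the filter cannot correct itself by counting its mistakes.

We answer the question affirmatively with **PriceFact**, which estimates no density ratio. It first learns a risk forecaster that is nearly unbiased, under all admissible shifts, for the decisions that will be based on it. At test time it charges a scalar price for forecast risk and chooses, for each response, the best trade-off between retention and that charge. The price is adjusted using the forecasts alone.

Our contributions are:

- **Drift-Free Factuality:** We remove $V_T$ from the CoFact bound and extend it to all intervals, adaptive environments, and more general, possibly misspecified, shift models.
- **Oracle Retention:** The same algorithm competes on every interval with the best valid threshold of each round, again with no drift term.
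- **Optimality:** We prove a matching lower bound for the gap. PriceFact also attains the best possible drift exponent, $1/3$, for per-round risk error.
- **Separation:** CoFact and all prompt-blind threshold rules must lose order $(V_T/T)^{2/3}$ in factuality or in retention.

## 2 Related Work

**Conformal Prediction under Shift** Weighted conformal prediction handles a known density ratio (Tibshirani et al., 2019). Pournaderi (2026) gives sharp training-conditional rates in that setting, including the scale $\sqrt{\alpha B/n}$ for ratios bounded by $B$. Joshi et al. (2025) avoid ratio estimation for one fixed target.

Validity for a whole class of shifts is also known. Gibbs et al. (2025) obtain it for linear classes, Cherian et al. (2024) apply this to LLMs, and Deng et al. (2023) treat general classes under smoothness conditions. Such static rules are insensitive to drift within their class, but they come with no retention guarantee against each round's best threshold. Our contribution is to obtain both properties together, at the optimal gap rate and without smoothness of the scores.

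Online conformal methods control long-run error (Gibbs & Candès, 2021), threshold-conditional error (Bastani et al., 2022), or per-round error under drift (Liang et al., 2026). These methods use label feedback.

**Forecasting for Decisions** Our forecaster follows the ideas of universal adaptability (Kim et al., 2022), decision calibration (Zhao et al., 2021; Noarov et al., 2023), and loss outcome indistinguishability (Gopalan et al., 2023). The closest results give optimal decisions under a class of shifts (Kim & Perdomo, 2023) or on many groups at the root-$n$ rate (Balakrishnan et al., 2025). They do not enforce an error rate along a stream.

We construct the forecaster by kernel defensive forecasting (Vovk, 2007; Dwork et al., 2024) and online-to-batch conversion. The inner step solves an expected variational inequality, as in Farina & Perdomo (2026). The hyperbolic-cosine potential comes from Pinelis (1994).

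**Online Resource Allocation** It is known that dual prices can compete with a benchmark that meets a constraint in expectation in each round (Neely, 2010; Stradi et al., 2025). Stradi et al. obtain drift-free regret over the whole horizon when costs are observed. Bechavod et al. (2025) obtain interval guarantees with observed outcomes, and dynamic regret against benchmarks with few switches. In our problem the costs are never observed, and the constraint is two-sided on every interval.

Our price controller combines multiplicative updates (Cesa-Bianchi et al., 2007), time selection (Blum & Mansour, 2007), and the root-finding step of defensive forecasting.

## 3 Preliminaries

**Claim Filtering** A sample $Z$ consists of a prompt, a response, and its $k(Z)\ge1$ claims. Each claim has a real factuality score computed from $Z$, and $\mathbf W$ records which claims are true.

Sort the claims by decreasing score, with a fixed rule for ties. Action $a\in\{0,\dots,k(Z)\}$ keeps the first $a$ claims. Its retention is $u(Z,a)=a/k(Z)$. Its error $y(a)$ is $1$ if a kept claim is false and $0$ otherwise.

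The threshold $\tau\in[-\infty,\infty]$ is the action that keeps scores at least $\tau$. The conformity score $U$ is the largest score of a false claim, with $U=-\infty$ if there is none.

**The CoFact Guarantee** Let $\mathcal D_0$ be the calibration distribution, $\mathcal D_t$ the distribution in round $t$, and $r_t=d\mathcal D_t/d\mathcal D_0$. Hu et al. assume covariate shift with

$$r_t(z)=\exp(-\theta_t^\top\phi(z))\le B,\qquad \theta_t\in\mathbb R^d,\quad \|\theta_t\|\le S,\quad\|\phi(z)\|\le R.\tag{1}$$

CoFact estimates $\theta_t$ from data available before round $t$. Its threshold is the weighted $(1-\alpha)$-quantile of the calibration conformity scores, with the test sample's weight placed at $\infty$.

Let $\mathrm{err}_t$ be the error in round $t$, and let $V_T=\sum_{t=2}^T\|\mathcal D_t-\mathcal D_{t-1}\|_1$. Under two further assumptions on the estimator, their Theorem 1 states that, with high probability,

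$$\Big|\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\Big|\le\tilde{\mathcal O}\Big(\max\{(V_T/T)^{2/3},T^{-1/2}\}+n^{-1/2}\Big).\tag{2}$$

Their proof, through their Lemma 10, arrives at exponent $1/3$ in place of $2/3$. We compare with the stronger, printed statement.

## 4 Methodology

We first describe the setting, then explain pricing when conditional risks are known, and finally give the method that uses only the available data.

### 4.1 Problem Setup

Fix $\alpha,\delta\in(0,1)$. The learner has $n\ge2$ labeled i.i.d. samples from $\mathcal D_0$. In round $t\in[T]$ it sees $Z_{n+t}$, takes action $a_t$, and incurs the unobserved error $\mathrm{err}_t=y_{n+t}(a_t)$.

The environment may choose $\mathcal D_t$ using the calibration set and all earlier rounds. Given this history and choice, the new sample is drawn from $\mathcal D_t$. We write $\mathbb E_t$ for the corresponding conditional expectation, and $\mathbb E_0$ for expectation over a fresh sample from $\mathcal D_0$.

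**Assumption 1** (Covariate Shift). *For every $t$, $\mathcal D_t(\mathbf W\mid Z)=\mathcal D_0(\mathbf W\mid Z)$, and the density ratio $r_t(Z)$ exists.*

**Assumption 2** (Shift Model). *The learner knows $\Gamma\ge1$, $\xi\ge0$, and maps $\Phi_1,\dots,\Phi_M$ into separable Hilbert spaces, with $\|\Phi_h(z)\|\le\Gamma$. For each $t$ there are an index $h$ and a vector $w$ with $\|w\|\le1$ such that $\tilde r_t=\langle w,\Phi_h\rangle$ satisfies*

$$\mathbb E_0|r_t-\tilde r_t|\le\xi,\qquad \|\Phi_h(z)\|^2\le\Gamma\,\tilde r_t(z)\quad\text{for all }z.$$

For example, any list of $M$ candidate ratios bounded by $B$ qualifies, with $\Gamma=B$. Corollary 1 shows that (1) is also a special case.

**Assumption 3** (Attainable Target). *Under each $\mathcal D_t$, the unfiltered response contains a false claim with probability at least $\alpha$.*

Some such condition is necessary for a two-sided bound, since otherwise there may be no errors to make. The proof of Hu et al. takes the oracle's error probability to equal $\alpha$, which implies Assumption 3.

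**Objective** Let $\mathrm{OPT}_t$ be the supremum of expected retention under $\mathcal D_t$ over thresholds with error probability at most $\alpha$ under $\mathcal D_t$. The threshold may be randomized, independently of the current sample. This is the population version of CoFact's oracle. For an interval $I\subseteq[T]$, define

$$\mathrm{Gap}_I=\frac1{|I|}\sum_{t\in I}(\mathrm{err}_t-\alpha),\qquad \mathrm{Def}_I=\frac1{|I|}\sum_{t\in I}\big(\mathrm{OPT}_t-u(Z_{n+t},a_t)\big).$$

We want both the absolute gap and the retention deficit to be small. We also study the per-round risk error

$$\mathrm{Dev}=\frac1T\sum_{t=1}^T|\mathbb E_t\,\mathrm{err}_t-\alpha|.$$

Table 1: Parameters used throughout.

| Symbol | Definition | Role |
|---|---|---|
| $N$ | $\lfloor n/2\rfloor$ | Size of each calibration half |
| $L$ | $\log(20n^2T^2/\delta)$ | Online logarithmic factor |
| $L'$ | $L+\log M$ | Calibration logarithmic factor |
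| $\varepsilon$ | $\sqrt{\alpha\Gamma L'/n}+\xi$ | Calibration accuracy |

### 4.2 Factuality Control by Pricing with Oracle

Suppose that we knew $m^*(a)=\mathbb P(y(a)=1\mid Z)$. Fix a price $\lambda_t\ge0$ before seeing the sample, and let $a_t$ maximize $u(Z_{n+t},a)-\lambda_tm^*(a)$. This objective is at least as large at $a_t$ as at any threshold. Taking expectations gives

$$\mathrm{OPT}_t-\mathbb E_t\,u(Z_{n+t},a_t)\le-\lambda_t\,\mathbb E_t[m^*(a_t)-\alpha].$$

The best threshold does not appear on the right, so there is no need to track it. With $g_t=m^*(a_t)-\alpha$, it suffices to keep $|\sum_I g_t|$ and $-\sum_I\lambda_tg_t$ small.

### 4.3 Factuality Control with Forecast Risks

We assume nothing about $m^*$, so it cannot be learned accurately. We replace it with a forecast that is accurate on average for the relevant decisions.

#### 4.3.1 Risk Forecasting

A forecast for $z$ is a vector $m\in[0,1]^{k(z)}$, extended by $m(0)=0$. A *selector* maps $(z,m)$ to an action. We use two kinds:

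- **Price selectors:** For $i=0,\dots,N$, choose the largest maximizer of $u(z,a)-\frac{i}{\alpha N}m(a)$.
- **Threshold selectors:** For $v\in\{-\infty,U_{N+1},\dots,U_{2N}\}$, keep the scores strictly above $v$.

Index them as $a_j$, $j\in J$, so that $|J|\le2n$. The residual of selector $j$ is

$$\rho_j(z,m,y)=y(a_j(z,m))-m(a_j(z,m)).$$

Appendix A uses calibration samples $1,\dots,N$ to build a randomized forecaster for which every $\mathbb E_0[\Phi_h(Z)\rho_j]$ has small norm.

#### 4.3.2 Online Price Control

The controller chooses $x_t\in[-1,N]$, which represents the price $\lambda_t=(x_t)_+/(\alpha N)$. Let $\Psi$ consist of the functions

$$\psi_c(x)=\min\{1,(1-n(x-c))_+\},\qquad c\in\{-1,-1+\tfrac1n,\dots,N\},$$

$$\psi_{\rm low}(x)=-\min\{1,1+x\},\qquad \psi_{\rm price}(x)=-\frac{x_+}{2\alpha N}.$$

The ramps $\psi_c$ detect excess risk, $\psi_{\rm low}$ detects insufficient risk, and $\psi_{\rm price}$ detects lost retention. Note that $\psi_N\equiv1$ and $|\Psi|\le2n^2$.

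For each $\psi\in\Psi$ and each rate $\gamma\in\{2^{-1},\dots,2^{-\lceil\log_2(2T)\rceil}\}$, maintain a weight, starting from $H_1^{\psi,\gamma}=1$. Put

$$A_t(x)=\sum_{\psi,\gamma}\gamma H_t^{\psi,\gamma}\psi(x).$$

This function is continuous and piecewise linear, and $A_t(-1)>0$.

#### 4.3.3 The Overall Framework

If $\varepsilon>\alpha/16$, PriceFact keeps no claims. Otherwise it fits the forecaster and repeats four steps:

1. **Price:** Let $x_t$ be the smallest zero of $A_t$, or $N$ if there is none. Round $(x_t)_+$ at random to an adjacent integer $i_t$ with mean $(x_t)_+$.
2. **Forecast:** Observe $Z_{n+t}$ and draw its forecast $m_t$, using fresh randomness.
3. **Filter:** Take the action $a_t$ of price selector $i_t$. Set $f_t=m_t(a_t)$ and $g_t=f_t-\alpha$.
4. **Update:** Set $H_{t+1}^{\psi,\gamma}=1+H_t^{\psi,\gamma}\,(1+\gamma\psi(x_t)g_t)$.

## 5 Theoretical Guarantee

**Theorem 1.** *Let $\Delta_I=\sqrt{\alpha L/|I|}+L/|I|+\varepsilon$. Under Assumptions 1–3, with probability at least $1-\delta$, PriceFact satisfies the following for all intervals $I\subseteq[T]$ simultaneously:*

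$$\text{(a)}\quad|\mathrm{Gap}_I|\le160\,\Delta_I,$$

$$\text{(b)}\quad\mathrm{Def}_I\le15\sqrt{L/|I|}+99\,\varepsilon/\alpha,$$

$$\text{(c)}\quad\mathrm{Dev}\le672\,(LV_T/T)^{1/3}+332\,\Delta_{[T]}.$$

*Part (b) and the one-sided bound $\mathrm{Gap}_I\le160\Delta_I$ do not require Assumption 3.*

Parts (a) and (b) do not involve the drift, and the algorithm does not need to know $V_T$ for part (c). We next specialize to the model of CoFact.

**Corollary 1.** *Suppose that Assumptions 1 and 3 and model (1) hold, and that $\alpha\ge1/n$. Let $\Lambda=\min\{e^{3SR},Bd\}$. With suitable feature maps, with probability at least $1-\delta$, every interval satisfies*

$$|\mathrm{Gap}_I|\le\tilde{\mathcal O}\Big(\sqrt{\frac{\alpha}{|I|}}+\frac1{|I|}+\sqrt{\frac{\alpha\Lambda}{n}}\Big),\qquad \mathrm{Def}_I\le\tilde{\mathcal O}\Big(\frac1{\sqrt{|I|}}+\sqrt{\frac{\Lambda}{\alpha n}}\Big).$$

*Here $\tilde{\mathcal O}$ hides only universal constants and logarithms. The dimension-free bounds with $e^{3SR}$ in place of $\Lambda$ are attained in polynomial time.*

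Taking $I=[T]$ gives (2) with its drift term deleted. In particular, when $V_T$ is of order $T$, the bound (2) is of constant order, while ours is $\tilde{\mathcal O}(T^{-1/2}+n^{-1/2})$. The remaining terms cannot be improved, even without drift.

**Theorem 2.** *Let $\alpha\le1/8$, $B\ge1$, $n\ge B/\alpha$ and $T\ge1/\alpha$. For every algorithm without test labels, there is an instance satisfying Assumptions 1 and 3 and model (1), with $d=2$, $R=1$, $S=\log(2B)$ and $V_T=0$, on which*

$$\mathbb E|\mathrm{Gap}_{[T]}|\ge\frac1{48}\Big(\sqrt{\frac\alpha T}+\sqrt{\frac{\alpha B}n}\Big).$$

Taking $\delta=1/(nT)$ in Corollary 1 therefore determines the minimax gap in fixed dimension, jointly in $\alpha,B,n,T$, up to logarithms.

Our last result shows where drift does have a cost. Call a threshold rule *prompt-blind* if it chooses its threshold before seeing the current sample.

**Theorem 3.** *Let $\alpha\le1/8$ and $0<V\le2T$. There is a random environment satisfying Assumptions 1 and 3 and model (1), with $d=B=2$, $S=R=1$ and $V_T\le V$, such that for every $n\ge2$:*

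*(a) Every algorithm has $\mathbb E\,\mathrm{Dev}\ge\frac\alpha8(V/T)^{1/3}$.*

*(b) Every prompt-blind rule has*

$$\mathbb E\Big[\mathrm{Def}_{[T]}+\frac{\mathrm{Gap}_{[T]}}{\sqrt\alpha}\Big]\ge\frac{\sqrt\alpha}{21}\Big(\frac VT\Big)^{2/3}.$$

*(c) CoFact satisfies the lower bound in (b), less $\mathcal O(\log n/(n\sqrt\alpha))$.*

Thus the exponent in Theorem 1(c) is optimal. Moreover, no sharper analysis of CoFact could yield parts (a) and (b) of Theorem 1 together. All proofs are in Appendix B.

## 6 Conclusion

Controlling hallucinations under continual covariate shift does not require tracking the shift. A forecaster fitted once, together with an online price, gives the minimax hallucination gap on every interval and competes with each round's best threshold in retention. Appendix C discusses limitations.

## A Omitted Algorithm Details

Assume $\varepsilon\le\alpha/16$ and set $\eta=\sqrt{L'/(\alpha\Gamma n)}$. Then $\eta\Gamma\le\varepsilon/\alpha\le1/16$.

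For each $(h,j)\in[M]\times J$, maintain a vector $Y_{h,j}$ and a number $Q_{h,j}$, both initially zero. Define the potential

$$\Omega=\sum_{h,j}e^{-\eta^2Q_{h,j}}\cosh(\eta\|Y_{h,j}\|).$$

For $i=1,\dots,N$, perform the following steps.

**Selector weights.** From the current state, define

$$c_j(z)=\frac1\Omega\sum_he^{-\eta^2Q_{h,j}}\sinh(\eta\|Y_{h,j}\|)\Big\langle\frac{Y_{h,j}}{\|Y_{h,j}\|},\eta\Phi_h(z)\Big\rangle,$$

where terms with $Y_{h,j}=0$ are zero. Then $\sum_j|c_j(z)|\le\eta\Gamma\le1$.

**Forecast rule.** For an input $z$ with $k=k(z)$, put $F(m)=\sum_jc_j(z)\,\mathbf e_{a_j(z,m)}$. Here $\mathbf e_1,\dots,\mathbf e_k$ is the standard basis and $\mathbf e_0=0$. Starting from $m^1=0$, iterate

$$m^{b+1}=\mathrm{Proj}_{[0,1]^k}\big(m^b+F(m^b)/N\big).$$

Let $q_i(z)$ be the uniform distribution on the first $kN^2$ iterates.

**State update.** Compute

$$X_{i,h,j}=\Phi_h(Z_i)\,\mathbb E_{m\sim q_i(Z_i)}\,\rho_j(Z_i,m,y_i).$$

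Add $X_{i,h,j}$ to $Y_{h,j}$, and add its squared norm to $Q_{h,j}$.

On input $z$, the final forecaster draws $i$ uniformly from $[N]$ and then draws $m\sim q_i(z)$. Every $Y_{h,j}$ is a linear combination of the vectors $\Phi_h(Z_i)$. Hence PriceFact uses a number of arithmetic operations and kernel evaluations that is polynomial in $M$, $n$, $T$ and the number of claims.

## B Theorem and Proof

### B.1 Useful Lemmas

The first three lemmas are standard. We include proofs to fix the constants.

**Lemma 1.** *Let $X_1,\dots,X_\ell\in[0,1]$ be adapted, with conditional means $\mu_t$, and fix $\gamma\in(0,1]$ and $s>0$. With probability at least $1-2e^{-s}$,*

$$\Big|\sum_t(X_t-\mu_t)\Big|\le\gamma\sum_t\mu_t+s/\gamma.$$

*Proof.* Since $e^v\le1+v+v^2$ for $|v|\le1$, the conditional mean of $e^{\pm\gamma(X_t-\mu_t)}$ is at most $e^{\gamma^2\mu_t}$. Apply Markov's inequality to the two resulting supermartingales. $\square$

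**Lemma 2.** *For vectors $x,v$ in a Hilbert space with $\|v\|\le1/2$,*

$$e^{-\|v\|^2}\cosh\|x+v\|\le\cosh\|x\|+\sinh\|x\|\,\langle x/\|x\|,v\rangle,$$

*where the last term is zero if $x=0$.*

*Proof.* For real $a$ and $|b|\le1/2$, the inequality $e^{b-b^2}\le1+b$ gives $e^{-b^2}\cosh(a+b)\le\cosh a+b\sinh a$.

Write $a=\|x\|$, $b=\|v\|$ and $\langle x,v\rangle=\kappa ab$ with $|\kappa|\le1$. Then

$$\|x+v\|^2=\tfrac{1+\kappa}2(a+b)^2+\tfrac{1-\kappa}2(a-b)^2.$$

The function $s\mapsto\cosh\sqrt s$ is convex, as its power series shows. Apply convexity, and then the scalar inequality with $b$ and $-b$. $\square$

**Lemma 3.** *Draw $N$ independent copies of an extended-real random variable. With probability at least $1-(N+1)e^{-s}$, every interval containing none of them has probability at most $s/N$.*

*Proof.* Generate the copies by applying the quantile function to uniform variables. The preimage of such an interval is an interval containing none of the uniforms. Each of the $N+1$ uniform spacings exceeds $x\le1$ with probability $(1-x)^N\le e^{-Nx}$. $\square$

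### B.2 Notations and Preliminaries for Main Theorem Proof

If $\varepsilon>\alpha/16$, keeping nothing gives $|\mathrm{Gap}_I|=\mathrm{Dev}=\alpha\le16\varepsilon$ and $\mathrm{Def}_I\le1\le16\varepsilon/\alpha$. Theorem 1 then holds. From now on assume $\varepsilon\le\alpha/16$. Since $N\ge n/3$,

$$\frac1n\le\frac1N\le\frac{\Gamma L'}N\le\frac{3\varepsilon^2}\alpha\le\varepsilon.\tag{3}$$

Denote the true and forecast risks of selector $j$ in round $t$ by

$$e_{t,j}=\mathbb E_t\,y_{n+t}(a_j(Z_{n+t},m_t)),\qquad f_{t,j}=\mathbb E_t\,m_t(a_j(Z_{n+t},m_t)).$$

Let $\tilde\lambda_t=i_t/(\alpha N)$ be the rounded price. By (3), $|\tilde\lambda_t-\lambda_t|\le\varepsilon/\alpha\le1$. Comparing $a_t$ with action $0$ gives $\tilde\lambda_tf_t\le1$. Also $\lambda_t\alpha\le1$. Consequently,

$$\lambda_tf_t\le2,\qquad|\psi(x_t)g_t|\le1\ \text{ for all }\psi\in\Psi,\qquad g_t\le0\ \text{ if }x_t=N.\tag{4}$$

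Define $G_t$ on $[-1,N]$ as follows. At an integer $i\ge0$, it is the forecast risk of price selector $i$ minus $\alpha$. It is linear between these integers and constant on $[-1,0]$. Since $x_t$ is determined by the past, $\mathbb E_tg_t=G_t(x_t)$.

The function $G_t$ is 1-Lipschitz, and $G_t(N)\le0$. It is also nonincreasing. Indeed, if actions $a,a'$ are optimal at prices $\lambda<\lambda'$, then adding their optimality inequalities gives $m(a)\ge m(a')$.

### B.3 Proof of Theorem 1

**Lemma 4** (Forecast accuracy). *With probability at least $1-6ne^{-L}$ over the calibration set, for all admissible $\mathcal D_t$ and all $j\in J$,*

$$|e_{t,j}-f_{t,j}|\le32\,\varepsilon\Big(1+\frac{\min\{e_{t,j},f_{t,j}\}}\alpha\Big).$$

*Proof.* Condition on samples $N+1,\dots,2N$, which fixes $J$.

**Bounding the empirical residuals.** In the forecast rule, $\|F(m)\|\le1$. Projection is nonexpansive, so for every $y\in\{0,1\}^k$,

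$$\|m^{b+1}-y\|^2\le\|m^b-y\|^2-\tfrac2N\langle F(m^b),y-m^b\rangle+\tfrac1{N^2}.$$

Sum over the $kN^2$ steps and use $\|m^1-y\|^2\le k$. This gives

$$\sum_jc_j(z)\,\mathbb E_{m\sim q_i(z)}\rho_j(z,m,y)\le1/N.$$

Apply Lemma 2 to each term of $\Omega$, with $x=\eta Y_{h,j}$ and $v=\eta X_{i,h,j}$. By the last display, each update multiplies $\Omega$ by at most $1+1/N$. Thus the final potential is at most $eM|J|\le2enM$.

Fix $(h,j)$ and drop these indices. Since $\cosh s\ge e^s/2$ and $\log(4enM)\le L'$, the final state satisfies

$$\Big\|\sum_iX_i\Big\|\le\eta Q+L'/\eta.\tag{5}$$

**Passing to the population.** Let $\mu_i$ and $v_i$ be the conditional means of $X_i$ and $\|X_i\|^2$ given the earlier samples. We have $\eta\|X_i-\mu_i\|\le2\eta\Gamma\le1/2$. By Lemma 2,

$$\cosh\Big(\eta\Big\|\sum_{i\le s}(X_i-\mu_i)\Big\|\Big)\exp\Big(-\eta^2\sum_{i\le s}\|X_i-\mu_i\|^2\Big)$$

is a supermartingale starting at one. Therefore, except with probability $e^{-L'}$,

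$$\Big\|\sum_i(X_i-\mu_i)\Big\|\le2\eta Q+2\eta\sum_iv_i+2L'/\eta.\tag{6}$$

Apply Lemma 1 to $\|X_i\|^2/\Gamma^2$ with $\gamma=1$. Except with probability $2e^{-L'}$, it gives $Q\le2\sum_iv_i+\Gamma^2L'$. Combining this with (5), (6) and $3\eta^2\Gamma^2\le1$ yields

$$\Big\|\sum_i\mu_i\Big\|\le8\eta\sum_iv_i+4L'/\eta.$$

For the final forecaster, $N^{-1}\sum_i\mu_i=\mathbb E_0[\Phi_h\rho_j]$. Jensen's inequality gives $N^{-1}\sum_iv_i\le\mathbb E_0[\|\Phi_h\|^2\rho_j^2]$. Hence

$$\|\mathbb E_0[\Phi_h\rho_j]\|\le8\eta\,\mathbb E_0[\|\Phi_h\|^2\rho_j^2]+12\sqrt{\alpha\Gamma L'/n}.\tag{7}$$

This holds for all $(h,j)$, except with probability $3M|J|e^{-L'}\le6ne^{-L}$.

**Changing measure.** Write $e=e_{t,j}$ and $f=f_{t,j}$. Assumption 1 gives $e-f=\mathbb E_0[r_t\rho_j]$. For the index $h$ in Assumption 2,

$$|e-f|\le\xi+\|\mathbb E_0[\Phi_h\rho_j]\|,\qquad \mathbb E_0[\|\Phi_h\|^2\rho_j^2]\le\Gamma(\mathbb E_t\rho_j^2+\xi)\le\Gamma(e+f+\xi).$$

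The last step uses $\rho_j^2\le|\rho_j|\le y(a_j)+m(a_j)$. Now (7) gives

$$|e-f|\le12\varepsilon+8(\varepsilon/\alpha)(e+f).$$

Substitute $e+f=2\min\{e,f\}+|e-f|$, use $8\varepsilon/\alpha\le1/2$, and rearrange. $\square$

**Lemma 5** (Price control). *On every realization, for all intervals $I$, all $\psi\in\Psi$ and all rates $\gamma$,*

$$\sum_{t\in I}\psi(x_t)g_t\le\gamma\sum_{t\in I}(\psi(x_t)g_t)^2+L/\gamma.$$

*Proof.* Either $A_t(x_t)=0$, or $A_t$ is positive everywhere and $x_t=N$. By (4), $A_t(x_t)g_t\le0$ in both cases. Let $K\le4n^2T$ be the number of pairs $(\psi,\gamma)$. Then

$$\sum_{\psi,\gamma}H_{t+1}^{\psi,\gamma}=K+\sum_{\psi,\gamma}H_t^{\psi,\gamma}+A_t(x_t)g_t\le K+\sum_{\psi,\gamma}H_t^{\psi,\gamma}.$$

Every weight therefore lies between $1$ and $K(T+1)\le e^L$. If $I$ ends in round $s$, the recursion gives

$$\prod_{t\in I}(1+\gamma\psi(x_t)g_t)\le H_{s+1}^{\psi,\gamma}\le e^L.$$

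Take logarithms and use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. $\square$

*Proof of Theorem 1.* For an interval $I$ of length $\ell$, put $\omega=\omega(\ell)=\sqrt{\alpha\ell L}+L$. Let $\gamma$ be the largest rate not exceeding $\min\{1/2,\sqrt{L/(\alpha\ell)}\}$. If $\ell\ge4L$, also let $\gamma'$ be the largest rate not exceeding $\sqrt{L/\ell}$. These rates exist and are within a factor of two of their targets, so

$$\gamma\le\tfrac12,\qquad\gamma\alpha\ell\le\omega,\qquad L/\gamma\le4\omega,\qquad\gamma'\ell+L/\gamma'\le3\sqrt{\ell L}.\tag{8}$$

**The good event.** On every interval, apply Lemma 1 with $s=L$ to the following sequences:

- with rate $\gamma$, to $\mathrm{err}_t$ and to $|\psi(x_t)|f_t$ for each $\psi\ne\psi_{\rm price}$;
- with rate $\gamma'$ (when $\ell\ge4L$), to $\lambda_tf_t/2$ and to $u_t=u(Z_{n+t},a_t)$.

There are at most $3n^2T^2$ applications. Also apply Lemma 4, and apply Lemma 3 to $U_{N+1},\dots,U_{2N}$ with $s=L$. The total failure probability is at most $(6n^2T^2+7n)e^{-L}\le\delta$. We work on the event that all these conclusions hold. Sums below run over $I$.

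**Bounding the forecast risks.** We have $g_t^2\le|g_t|\le g_t+2\alpha$. Lemma 5 with $\psi_N\equiv1$ and (8) give $(1-\gamma)\sum g_t\le6\omega$. Thus $\sum g_t\le12\omega$ and $\gamma\sum g_t^2\le8\omega$. Applying Lemma 5 again,

$$\sum\psi(x_t)g_t\le12\omega\qquad(\psi\ne\psi_{\rm price}).$$

Let $\bar F=\sum\mathbb E_tf_t$. Concentration for $f_t$ gives $\bar F\le\alpha\ell+12\omega+\gamma\bar F+4\omega$, so $\bar F\le2\alpha\ell+32\omega$. The deviation of each sequence $|\psi(x_t)|f_t$ is therefore at most $\gamma\bar F+4\omega\le22\omega$. Each $\psi$ has constant sign, and so

$$\sum\psi(x_t)G_t(x_t)\le34\omega\qquad(\psi\ne\psi_{\rm price}).\tag{9}$$

In particular, $\sum G_t(x_t)\le34\omega$.

For the other direction, note that $1+\psi_{\rm low}(x_t)\in[0,1]$ vanishes unless $x_t<0$. In that case the price is zero and every claim is kept. The true risk is then at least $\alpha$ by Assumption 3, so Lemma 4 gives $G_t(x_t)\ge-64\varepsilon$. Hence

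$$-\sum G_t(x_t)=\sum\psi_{\rm low}(x_t)G_t(x_t)-\sum(1+\psi_{\rm low}(x_t))G_t(x_t)\le34\omega+64\varepsilon\ell.\tag{10}$$

This is the only use of Assumption 3.

**Proving part (a).** Average Lemma 4 over the rounding of the price and sum over $t$:

$$\sum|\mathbb E_t\mathrm{err}_t-\alpha-G_t(x_t)|\le32\varepsilon(\ell+\bar F/\alpha)\le96\varepsilon\ell+64\omega.\tag{11}$$

It follows that $\sum\mathbb E_t\mathrm{err}_t\le8\alpha\ell+96\omega$. Concentration and (8) now give

$$\Big|\sum(\mathrm{err}_t-\mathbb E_t\mathrm{err}_t)\Big|\le8\omega+48\omega+4\omega=60\omega.$$

Together with (9)–(11), this yields

$$-158\omega-160\varepsilon\ell\le\sum(\mathrm{err}_t-\alpha)\le158\omega+96\varepsilon\ell.$$

Divide by $\ell$ and use $\Delta_I=\omega/\ell+\varepsilon$.

**Proving part (b).** If $\ell<4L$, the bound exceeds one and there is nothing to prove. Otherwise, fix $t$ and a randomized threshold $\tau$ with risk at most $\alpha$ under $\mathcal D_t$.

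Replace $\tau$ by the threshold selector with the largest $v<\tau$, taking $v=-\infty$ if $\tau=-\infty$. Retention does not decrease, and a new error occurs only if $v<U<\tau$. That interval contains none of $U_{N+1},\dots,U_{2N}$. Since $0\le\tilde r_t\le\Gamma$, Lemma 3 and (3) bound its probability under $\mathcal D_t$ by $\Gamma L/N+\xi\le2\varepsilon$.

The resulting randomized selector has true risk at most $\alpha+2\varepsilon\le2\alpha$. By Lemma 4, its forecast risk is at most $\alpha+98\varepsilon$. Let $a'$ be its action. Optimality of $a_t$ gives

$$u(Z_{n+t},a')-u_t\le\tilde\lambda_t(m_t(a')-f_t)\le\lambda_t(m_t(a')-f_t)+\varepsilon/\alpha.$$

Take expectations, using that $\lambda_t\le1/\alpha$ is determined by the past. Then take the supremum over feasible thresholds:

$$\mathrm{OPT}_t-\mathbb E_tu_t\le-\lambda_t\mathbb E_tg_t+99\varepsilon/\alpha.$$

Consequently,

$$\ell\,\mathrm{Def}_I\le-\sum\lambda_tg_t+\sum\lambda_t(f_t-\mathbb E_tf_t)+\sum(\mathbb E_tu_t-u_t)+99\varepsilon\ell/\alpha.$$

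By Lemma 5 with $(\psi_{\rm price},\gamma')$, (4) and (8), the first term is at most $6\sqrt{\ell L}$. Concentration bounds the next two by $6\sqrt{\ell L}$ and $3\sqrt{\ell L}$. This proves (b).

**Proving part (c).** Let $V_I$ be the sum of $\|\mathcal D_t-\mathcal D_{t-1}\|_1$ over consecutive rounds inside $I$. Let $G$ be the function $G_t$ of the first round of $I$. The forecaster is fixed, so $|G_t-G|\le V_I$ for all $t\in I$.

Suppose first that $G(-1)>0$. Then $G$ has a zero $x^*$. Let $c$ be the largest ramp location not exceeding $x^*$. For all $x$,

$$G(x)_+\le\psi_c(x)G(x)+1/n.$$

Indeed, monotonicity gives $G_+=\psi_cG$ outside $(c,c+1/n)$, and the Lipschitz property gives $|G|\le1/n$ inside. By (3) and (9),

$$\sum G_t(x_t)_+\le34\omega+\varepsilon\ell+2\ell V_I.$$

This also holds if $G(-1)\le0$, since then $G\le0$ everywhere. Using $|v|=2v_+-v$, (10) and (11), we obtain

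$$\sum|\mathbb E_t\mathrm{err}_t-\alpha|\le166\,\omega(\ell)+162\varepsilon\ell+4\ell V_I.\tag{12}$$

Put $\kappa=(LV_T/T)^{1/3}$. We may assume $\kappa\le1$. Let $\ell_0=\min\{T,\lceil L/\kappa^2\rceil\}$, with $\ell_0=T$ if $\kappa=0$. Partition $[T]$ into at most $2T/\ell_0$ intervals of length at most $\ell_0$. This partition may be random, because (12) holds on all intervals. Summing gives

$$\mathrm{Dev}\le332\,\omega(\ell_0)/\ell_0+162\varepsilon+4\ell_0V_T/T.$$

Finally, $\ell_0V_T/T\le2\kappa$ and $\omega(\ell_0)/\ell_0\le2\kappa+\omega(T)/T$. This proves (c). $\square$

### B.4 Proof of Corollary 1

We verify Assumption 2 in two ways.

**Kernel features.** Take $M=1$ and $c=S/R$. Define

$$\Phi(z)=e^{SR/2}\bigoplus_{b\ge0}\frac{c^{b/2}\phi(z)^{\otimes b}}{\sqrt{b!}},\qquad w=e^{-SR/2}\bigoplus_{b\ge0}\frac{(-\theta_t)^{\otimes b}}{c^{b/2}\sqrt{b!}}.$$

Summing the exponential series gives $\langle w,\Phi\rangle=r_t$, $\|w\|\le1$ and $\|\Phi\|^2\le e^{2SR}$. Since $r_t\ge e^{-SR}$, Assumption 2 holds with $\Gamma=e^{3SR}$ and $\xi=0$. The kernel is $\exp(SR+c\,\phi(z)^\top\phi(z'))$, so the algorithm runs in polynomial time.

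**Finite cover.** Cover the parameter ball by $M\le(1+2SRn)^d$ balls of radius $1/(Rn)$, with centers $\theta^{(h)}$. Use the scalar features

$$\Phi_h(z)=\min\{B,\exp(-\phi(z)^\top\theta^{(h)})\},\qquad w=1.$$

For the center nearest to $\theta_t$, we have $|r_t-\Phi_h|\le(e^{1/n}-1)r_t$. Thus Assumption 2 holds with $\Gamma=B$ and $\xi=2/n\le2\sqrt{\alpha/n}$.

Apply Theorem 1 with the better of the two choices. $\square$

### B.5 Proof of Theorem 2

In both lower bounds, a sample has a visible type in $\{0,1\}$ and a single claim. Its score $p$ is uniform on $[0,1]$ and independent of the type. Type-0 claims are always true, and $\phi$ is the one-hot encoding of the type. We use the inequality

$$|(1+\zeta)b-\alpha|+|(1-\zeta)b-\alpha|\ge\frac{2\zeta\alpha}{1+\zeta}\ge\frac{4\zeta\alpha}3\qquad(b\in\mathbb R,\ 0\le\zeta\le\tfrac12).\tag{13}$$

It follows from the identity $(1-\zeta)[(1+\zeta)b-\alpha]-(1+\zeta)[(1-\zeta)b-\alpha]=2\zeta\alpha$.

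Give type 1 probability $1/(2B)$ in calibration and $1/2$ in every test round. The density ratios are $B$ and $B/(2B-1)\in(1/2,1]$, so (1) holds with the stated parameters.

Let $\zeta=\frac18\sqrt{B/(\alpha n)}\le\frac18$. Consider the two instances in which a type-1 claim is false with probability $q_\pm=4\alpha(1\pm\zeta)$, independently of its score. Both satisfy Assumption 3, and $q_\pm\le3/4$.

Let $K$ be the number of type-1 claims kept. Given the algorithm's observations and randomness, the number of errors $Y$ has law $\mathrm{Bin}(K,q_\pm)$.

**The calibration term.** The Kullback–Leibler divergence between the two laws of the observations is at most

$$\frac n{2B}\cdot\frac{(q_+-q_-)^2}{q_-(1-q_-)}\le\frac{32n\alpha\zeta^2}B=\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Jensen's inequality gives $\mathbb E_\pm|\mathrm{Gap}_{[T]}|\ge\mathbb E_\pm|q_\pm K/T-\alpha|$. Integrate (13), with $b=4\alpha K/T$, against the minimum of the two laws. The two expected absolute gaps then sum to at least $2\zeta\alpha/3$. One of them is at least $\sqrt{\alpha B/n}/24$.

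**The horizon term.** Take either instance and condition on $K$. If $Kq\le\alpha T/2$, then $\mathbb E|Y-\alpha T|\ge\alpha T/2\ge\sqrt{\alpha T}/2$.

Otherwise, $s^2=\mathrm{Var}(Y)\ge\alpha T/8\ge1/8$. The fourth central moment of $Y$ is at most $3s^4+s^2\le11s^4$. Hölder's inequality gives $\mathbb E|Y-\mathbb EY|\ge s/\sqrt{11}$. Hence

$$\mathbb E|Y-\alpha T|\ge\tfrac12\mathbb E|Y-\mathbb EY|\ge\sqrt{\alpha T}/24.$$

Both instances therefore have expected absolute gap at least $\sqrt{\alpha/T}/24$. Averaging this with the calibration bound completes the proof. $\square$

### B.6 Proof of Theorem 3

We use independent random blocks, as in Besbes et al. (2015). The types are equally likely in calibration, and a type-1 claim with score $p$ is false with probability $1-p$. Set

$$\zeta=(V/(32T))^{1/3}<1/2,\qquad\ell=\lceil1/(16\zeta^2)\rceil.$$

Split time into blocks of length $\ell$, the last possibly shorter. Give each block an independent uniform sign, and let $\sigma_t$ be the sign in round $t$. Type 1 has probability $(1+\zeta\sigma_t)/2$ in that round.

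The density ratios are $1\pm\zeta$, so (1) holds with the stated parameters. The unfiltered risk is $(1+\zeta\sigma_t)/4\ge1/8$, which gives Assumption 3. Also, $V_T\le2\zeta T/\ell\le V$.

Let $\mu_t$ be the posterior mean of $\sigma_t$ given the learner's information before it sees sample $t$. It depends only on the $j\le\ell-1$ earlier types in the current block. Let $P_\pm$ be their laws under the two signs. Then $\mathbb E\mu_t=0$, and

$$\mathbb E\mu_t^2=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum(\sqrt{P_+}-\sqrt{P_-})^2=2\big(1-(1-\zeta^2)^{j/2}\big)\le2j\zeta^2\le\frac18.\tag{14}$$

**Proving part (a).** Only type 1 can cause an error. Thus $\mathbb E_t\mathrm{err}_t=(1+\zeta\sigma_t)b_t$, where $b_t$ is determined by the learner's past. Each sign has posterior probability at least $(1-|\mu_t|)/2$. By (13) and (14),

$$\mathbb E|\mathbb E_t\mathrm{err}_t-\alpha|\ge\tfrac23(1-8^{-1/2})\,\zeta\alpha\ge\tfrac\alpha8(V/T)^{1/3}.$$

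**Proving part (b).** A threshold with retention $s\in[0,1]$ has risk $(1+\zeta\sigma_t)s^2/4$. The oracle can take $s=2\sqrt{\alpha/(1+\zeta\sigma_t)}\le1$. The even Taylor coefficients of $(1+x)^{-1/2}$ are positive, so

$$\mathbb E\,\mathrm{OPT}_t\ge2\sqrt\alpha+\tfrac34\sqrt\alpha\,\zeta^2.$$

For a prompt-blind rule, condition on its past and on its choice of $s$. The conditional mean of $u_t-(\mathrm{err}_t-\alpha)/\sqrt\alpha$ is

$$s-\frac{(1+\zeta\mu_t)s^2}{4\sqrt\alpha}+\sqrt\alpha\le\frac{\sqrt\alpha}{1+\zeta\mu_t}+\sqrt\alpha.$$

For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. By (14), the right side has expectation at most $2\sqrt\alpha+\sqrt\alpha\zeta^2/4$. Subtracting and averaging over rounds gives

$$\mathbb E\big[\mathrm{Def}_{[T]}+\mathrm{Gap}_{[T]}/\sqrt\alpha\big]\ge\tfrac12\sqrt\alpha\,\zeta^2\ge\tfrac{\sqrt\alpha}{21}(V/T)^{2/3}.$$

**Proving part (c).** Let $\hat\tau_t$ be CoFact's threshold. Let $\tau_t^\circ\le\hat\tau_t$ be the same weighted quantile with the test weight set to zero. The rule $\tau_t^\circ$ is prompt-blind.

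All unnormalized weights lie in $[e^{-1},e]$. By the definition of the two quantiles, the calibration scores strictly between them have total weight at most the test weight. There are therefore at most $\lfloor e^2\rfloor=7$ such scores. Hence $\hat\tau_t\le\tau_t^+$, where $\tau_t^+$ is the eighth smallest calibration score above $\tau_t^\circ$, or $\infty$ if there is none.

The interval $(\tau_t^\circ,\tau_t^+)$ does not depend on the current sample. Apart from finitely many points, it is a union of at most eight intervals containing no calibration score. The law of $U$ has no finite atoms, and $r_t\le2$. Lemma 3, with $n$ samples and $s=2\log(n+1)$, shows that $U_{n+t}$ lies in this interval with probability $\mathcal O(\log n/n)$.

Thus CoFact retains no more than $\tau_t^\circ$, and its expected error is smaller by at most $\mathcal O(\log n/n)$. Apply part (b) to $\tau_t^\circ$. $\square$

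## C Limitations and Future Work

This work is theoretical. We report no experiments, and the constants are not optimized. PriceFact is randomized and, like CoFact, needs a model of the possible shifts and a fixed conditional label distribution.

The version with optimal dependence on $B$ uses a cover whose size is exponential in $d$. The polynomial-time version is dimension-free but has $e^{3SR}$ in place of $Bd$. Obtaining both advantages at once remains open.

Our retention benchmark consists of thresholds that may change in every round but do not depend on the current prompt. We do not claim that the retention bound in Theorem 1(b) is itself minimax optimal.
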